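# SMOOTH EXECUTION OF A SUFFICIENT STATE CAN REQUIRE EVERY HIDDEN DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic variables may determine their own future and still have no update rule in a prescribed program class. We ask how much additional information must be stored to remove this defect when auxiliary variables can be chosen freely. The answer can be every dimension of the original system. For each $n\ge17$ and each finite $k$, we construct a polynomial transition on $[-1,1]^n$, of degree independent of $n$, with thirteen linear or quadratic semantic variables that evolve exactly under a $C^k$ update. Every $C^\infty$ extractor that contains these variables and has a $C^\infty$ update has Jacobian rank $n$ on an open set. Polynomial features and updates with arbitrary finite branching also need all $n$ dimensions. In contrast, closed semantic maps of rank at most two always extend to polynomial programs of the same rank, and this bound is optimal on smooth algebraic domains. The construction realizes a failure of Hilbert's fourteenth problem among the future values of one semantic coordinate.

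## 1 INTRODUCTION

An executable abstraction of a computation consists of a reduced state and a program that advances it. Anonymous (2027) distinguishes two reasons why a proposed abstraction can fail: the state may omit information, or the program class may be unable to express the update. Their examples of the second failure, a cubed semantic coordinate and a cubed feature library, have an inexpensive repair. Storing the uncubed coordinates restores polynomial formulas without distinguishing any new pair of states. This suggests a question: once a state is sufficient, can it always be made executable by storing essentially redundant coordinates?

We study this question for one polynomial transition and polynomial semantics that already determine their own successors. There is no prescribed library and no bound on the number or degree of auxiliary variables. We measure retained information by the Jacobian rank of the extractor, so redundant coordinates are free. Unrestricted alignment maps can make causal abstraction vacuous (Sutter et al., 2025), and one might expect this freedom to make the repair easy.

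Two mechanisms combine to prevent it. The future semantic values can be too varied to be smooth functions of finitely many redundant smooth features. Some feature must then depend on a hidden variable that never affects the semantics. Updating that feature can in turn require every other hidden variable.

The closest earlier work is the polynomial realization theory of Sontag (2026), a revised edition of his 1976 thesis. He shows that the canonical realization is polynomial exactly when the algebra of observables is finitely generated. His Section 2 gives a planar system whose indistinguishable states, which form one line, cannot be merged in a polynomial realization. Our obstruction persists after any finite enlargement of less than full rank, and it applies to smooth programs. Linear extractors on a box have no such obstruction, which is the setting of constrained lumping (Ovchinnikov et al., 2021).

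The construction borrows several ideas. Non-torsion line bundles on elliptic curves underlie the infinite generation examples of Rees (1958) and Nagata (1959). We use a sixteen-dimensional representation of $\mathbb G_a^4$, the same group and dimension as in one example of Totaro (2008), and claim no novelty for infinite generation itself. The semantic dynamics rescale the root-exchange map of Quispel et al. (1988). The hidden coordinates form an affine bundle in the manner of Jouanolou (1973). What we add is a polynomial transition on a full box that turns infinite generation into an unbounded storage requirement.

We obtain three results. **First,** a short application of a theorem of Zariski gives polynomial execution at no cost in rank when the semantic rank is at most two. **Second,** and principally, a fixed closed state of thirteen coordinates can need all $n$ dimensions for smooth or piecewise polynomial execution. **Third,** on smooth algebraic domains, the cost of polynomial execution is already unbounded at semantic rank three.

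## 2 THE COMPLETION PROBLEM

### 2.1 Fixed computation and closed semantics

The domain $X$ is either $[-1,1]^n$ or a *smooth algebraic domain*, meaning the nonempty set of real points of a smooth irreducible affine real variety. The transition $F:X\to X$ and the semantic map $s:X\to\mathbb R^m$ are polynomial.

We call $s$ *closed* if $s\circ F=G\circ s$ for some map $G$. In the terminology of Anonymous (2027), there is one type with a self-loop, and the empty selector is admissible. Any semantic coordinate can serve as the response.

### 2.2 Completions and retained information

**Definition 1 (Completion).** A *completion* of $s$ for $F$ is an extractor $\alpha=(s,f)$ with finitely many coordinates, together with an update $g$ satisfying $\alpha\circ F=g\circ\alpha$ on $X$. It is

- *polynomial* if $f$ and $g$ are polynomial;
- *smooth* if they are $C^\infty$ on neighborhoods of $X$ and $\alpha(X)$, respectively;
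- *branching* if each agrees at every point with one of finitely many polynomial maps, called its pieces.

Branch conditions are arbitrary, and continuity is not required. Branching completions thus cover finite networks of additions, products, ReLUs, and comparisons. Smooth completions cover softmax, GELU, and normalization with a positive stabilizer.

The *rank* of a smooth map is the largest rank of its derivative on $X$. For polynomial maps it equals the transcendence degree of the field generated by the coordinates. An extractor of rank $\dim X$ determines the entire original state on some open set. Storing all original coordinates always gives such a completion.

## 3 WHEN EXECUTION NEEDS NO FURTHER DIMENSIONS

**Theorem 2 (Completion in low rank).** *A closed semantic map $s$ of rank at most two has a polynomial completion of the same rank. Outside a proper algebraic subset of $X$, its extractor is a function of $s$.*

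The proof, in Appendix A, stores generators for the polynomials in a field of future semantic values. The rank assumption is used only to obtain finitely many generators. Any failure of the conclusion on a box must therefore produce a counterexample to Hilbert's fourteenth problem.

The exceptional subset is necessary, as a variant of Sontag's example shows. On $[-1,1]^2$, the map $s(x,y)=(x,xy)$ is closed for $F(x,y)=(x,y^2)$. Polynomial features determined by $s$ are constant on $x=0$. In polynomials formed from finitely many such features, the coefficient of $x$ ranges over a finite-dimensional subspace of $\mathbb R[y]$. These polynomials cannot include all the future values $xy^{2^t}$. Here the repair is still inexpensive, because storing $y$ adds information only on one line.

## 4 WHEN EXECUTION NEEDS EVERY DIMENSION

### 4.1 The separation

**Theorem 3 (Full-rank obstruction).** *Let $n\ge17$, $k\ge0$, and $X=[-1,1]^n$. There are a homogeneous polynomial map $F:X\to X$ of degree $6k+49$ and a map $s:X\to\mathbb R^{13}$ of degree two and rank twelve, both with rational coefficients, such that:*

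*(a) $s\circ F=G\circ s$ for a $C^k$ map $G:\mathbb R^{13}\to\mathbb R^{13}$ independent of $n$.*

*(b) For every integer $\tau\ge1$, every smooth completion of $s$ for $F^\tau$ has rank $n$. This rank is attained in every neighborhood of the origin.*

*(c) In every branching completion of $s$ for $F$, the extractor piece used at almost every state has rank $n$ at that state.*

**Corollary 4 (Sufficient and executable selectors).** *For this system and any finite library of smooth features, the least admissible selector is empty, but every exact smooth program retains at least $n-12$ auxiliary coordinates. This bound holds at every type if the self-loop is unrolled into a cycle with separate libraries. It also holds if only the first state coordinate is declared semantic, although the other twelve coordinates of $s$ then form an admissible selection.*

The semantic dynamics are the same for all $n$. All growth in the required storage comes from variables that have no effect on any semantic value.

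### 4.2 The system

Let $U=(U_0,U_1)$ and $V=(V_0,V_1)$ be formal variables. A state is $x=(a,b,p,q,w)$, where

- $a(U)=a_0U_0+a_1U_1$ and $b(V)=b_0V_0+b_1V_1$ are linear forms;
- $p(U,V)$ and $q(U,V)$ are forms of degrees $(1,2)$ and $(2,1)$, each with six coefficients;
- $w\in\mathbb R^{n-16}$.

We identify forms with their coefficient vectors and define
$$B=ap+bq=\sum_{i,j=0}^2B_{ij}U_0^{2-i}U_1^iV_0^{2-j}V_1^j,\qquad s=(a,b,B).$$
Put $\beta=B_{00}$ and $\Delta=\det(B_{ij})$. The vectors $\xi=(a_1,-a_0)$ and $\eta=(b_1,-b_0)$ are roots of $a$ and $b$. With $c(V)=q(\xi,V)$, we have
$$B(\xi,V)=b(V)c(V),\qquad B(\xi,\eta)=0.\tag{1}$$
Thus $s$ describes a curve $B=0$ in $\mathbb P^1\times\mathbb P^1$ with a marked point. The transition will replace the root of $b$ by the root of $c$ and exchange $U$ with $V$.

Appendix B constructs a linear form $\ell$ and a form $R$ of degree $(1,2)$, with coefficients polynomial in the state, satisfying
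$$\Delta^2B(U,V)=a(U)R(U,V)+\ell(U)^2b(V)c(V).\tag{2}$$
Let $p_{ij}$ be the coefficient of $U_iV_0^{2-j}V_1^j$ in $p$. Set $N=n-12$ and name the hidden coordinates
$$(v_1,\dots,v_N)=(p_{00},p_{01},p_{10},p_{11},w).$$
For a small positive rational $\kappa$, put $\mu=\kappa\Delta^{k+4}$ and
$$\Gamma=a_0^{10}\left(v_2^{12}U_0V_0+v_3^{12}U_0V_1+v_4^{12}U_1V_0+v_5^{12}U_1V_1\right).$$
The transition $F(x)=(a',b',p',q',w')$ is
$$\begin{aligned}
a'(U)&=\mu\Delta\beta^8c(U),\\
b'(V)&=\mu\Delta\beta^9a(V),\\
p'(U,V)&=\mu\left[\beta^7b(U)\ell(V)^2+\beta a(V)\Gamma\right],\\
q'(U,V)&=\mu\left[\beta^6R(V,U)-c(U)\Gamma\right],\\
v_i'&=\mu a_0^{13}v_{i+1}^{12}\qquad(5\le i<N),\\
v_N'&=\mu a_0(v_1v_2)^{12}.
\end{aligned}\tag{3}$$
The powers of $\beta$ and $a_0$ equalize degrees. In $B'=a'p'+b'q'$, the terms containing $\Gamma$ cancel, and (2) gives
$$B'(U,V)=\mu^2\Delta^3\beta^{15}B(V,U).\tag{4}$$
If $b\ne0$, equation (1) recovers $c$ from $s$. If $b=0$, then $\Delta=0$ and $a'=0$. Hence $s$ is closed.

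### 4.3 Why the hidden state cannot be discarded

Give the coefficients of $a,b,p,q,w$ the bidegrees $(1,0),(0,1),(-1,0),(0,-1),(0,0)$, respectively. The *weight* of bidegree $(i,j)$ is $i+j$.

A polynomial that is a rational function of $s$ has only components of positive weight or of bidegree $(0,0)$. Finitely many such polynomials therefore generate only finitely many bidegrees of weight one. However, $a_0\circ F^t$ has bidegree $(t+1,-t)$, which is a new bidegree of weight one at every step. Some feature must therefore depend on the hidden coordinates.

The hidden updates in (3) are chosen so that any one such feature has $N$ iterates that are algebraically independent over the semantics. Homogeneity of $F$ carries this argument over to Taylor series. Appendices B–E give the proof.

## 5 A RANK BOUNDARY ON ALGEBRAIC DOMAINS

**Theorem 5 (Rank three suffices).** *For every $d\ge8$, there are a smooth algebraic domain of dimension $d$, a polynomial transition, and a closed linear semantic map of rank three whose polynomial completions all have rank $d$.*

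The proof, in Appendix F, fixes the nine coefficients of $B$. Together with Theorem 2, this locates the boundary on smooth algebraic domains exactly. Polynomial execution costs no additional dimension through semantic rank two, and it can cost arbitrarily many at rank three.

## 6 SCOPE AND CONCLUSION

The results concern exact execution of constructed systems and make no claim about typical trained networks. At positive tolerance, polynomials approximate the continuous update $G$ on $s(X)$. A syntax with a zero test and division executes the semantic update exactly. On boxes, we have not determined the least semantic rank at which completion can cost a dimension; it lies between three and twelve.

State-pair tests decide whether a state is sufficient, and Theorem 3 leaves that guarantee intact. It shows that the size of a sufficient state gives no bound on the information an exact smooth program must retain, however rich the library.

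## AI USE STATEMENT

This paper was produced by an AI system. The proofs have not been machine-checked, and no claim relies on a computation.

## A COMPLETION IN LOW RANK

Throughout the appendices, $P$ is the ring of polynomial functions on the domain, and $\sigma f=f\circ F$.

We use the following theorem of Zariski (1954). If $P$ is a finitely generated normal domain over $\mathbb R$ and $\mathbb R\subseteq K\subseteq\operatorname{Frac}P$ is a field of transcendence degree at most two, then $K\cap P$ is a finitely generated $\mathbb R$-algebra. Both kinds of domain in Section 2.1 have normal coordinate rings.

*Proof of Theorem 2.* Closure makes every $\sigma^ts_i$ constant on the fibers of $s$. On an open set where $s$ attains its rank, the constant-rank theorem shows that adjoining $\sigma^ts_i$ does not increase the rank. By the Jacobian criterion, $\sigma^ts_i$ is algebraic over $\mathbb R(s)$.

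The rings $P_t=\sigma^tP$ decrease with $t$. Choose $T$ such that $P_T$ and $P_{T+1}$ have equal dimension. A surjection between finitely generated domains of equal dimension is injective, so $\sigma$ is injective on $P_T$. Define
$$O=\mathbb R[\sigma^ts:t\ge T]\subseteq P_T,\qquad K=\operatorname{Frac}O.$$
Zariski's theorem gives generators $f_1,\dots,f_r$ of $K\cap P$.

Suppose $f=u/u'\in K\cap P$, with $u,u'\in O$ and $u'\ne0$. Then $\sigma f\cdot\sigma u'=\sigma u$ and $\sigma u'\ne0$, so $\sigma f\in K\cap P$. Hence
$$\alpha=(s,\sigma s,\dots,\sigma^Ts,f_1,\dots,f_r)$$
generates a $\sigma$-invariant algebra and has a polynomial update. Its coordinates are algebraic over $\mathbb R(s)$, so its rank equals that of $s$. Every element of $O$ is a function of $s$. The same is therefore true of $\alpha$ wherever chosen denominators of $f_1,\dots,f_r$ are nonzero. □

## B THE TRANSITION AND ITS SEMANTIC UPDATE

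### B.1 Constructing the polynomial identity

If $a=0$, then $B=b(V)q(U,V)$ with $q$ linear in $V$. The matrix $(B_{ij})$ then has rank at most two, so $\Delta=0$. The case $b=0$ is symmetric. Thus $\Delta$ belongs to both ideals $(a_0,a_1)$ and $(b_0,b_1)$.

Write $\Delta=\ell_0a_1-\ell_1a_0$, assigning every monomial divisible by $a_1$ to the first term. Then $\ell(U)=\ell_0U_0+\ell_1U_1$ satisfies $\ell(\xi)=\Delta$. Each $\ell_i$ is homogeneous of degree two in $(a,b)$ and of degree three in $(p,q)$.

By (1), the form $\Delta^2B-\ell(U)^2b(V)c(V)$ vanishes at $U=\xi$. It is divisible by $a(U)$ over $\mathbb Q(x)$, and hence over $\mathbb Q[x]$ by Gauss's lemma. The quotient is the form $R$ in (2).

As polynomials in the state, $\beta,c,\ell,\Delta,R,\Gamma$ are homogeneous of degrees $2,3,5,6,13,22$. Each component of (3) is consequently $\mu$ times a homogeneous polynomial of degree $25$, and $\deg F=6k+49$.

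Choose $\kappa$ so that the absolute values of the coefficients of each component sum to at most one. Then $F(X)\subseteq X$. The formulas for the first sixteen components do not depend on $n$, and the others are $\mu$ times a monomial. One $\kappa$ therefore works for all $n$.

### B.2 Proof of Theorem 3(a)

*Proof.* Both $b'$ and $B'$ are polynomial in $s$. To express $a'$, put $Q(V)=B(\xi,V)=(b\cdot V)(c\cdot V)$. Differentiating and evaluating at $V=b$ gives
$$|b|^4c=|b|^2\nabla Q(b)-Q(b)b=:C(s),$$
where $C$ is polynomial.

Since $\Delta\in(b_0,b_1)$, there is a constant $M$, independent of $n$, such that $|\Delta|\le M|b|$ on $X$. Choose a smooth compactly supported function $\chi$ equal to one on $[-M,M]$. Define
$$\psi(\delta,b)=\delta^{k+5}|b|^{-4}\chi(\delta/|b|)\quad(b\ne0),\qquad\psi(\delta,0)=0.$$
This function is smooth on $\mathbb R^3\setminus\{0\}$ and positively homogeneous of degree $k+1$, so it is $C^k$ on $\mathbb R^3$. On $X$, including where $b=0$,
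$$a'=\kappa\beta^8\psi(\Delta,b)C(s).$$
Together with the formulas for $b'$ and $B'$, this defines $G$. □

## C PROPAGATION OF HIDDEN DEPENDENCE

In Appendices C–E, $P=\mathbb R[x]$ and $L=\mathbb R(s)$.

**Lemma 6 (Hidden coordinates).**

*(i) For complex $a\ne0$ and $b\ne0$, the linear map $(p,q)\mapsto ap+bq$ has image $\{B:B(\xi,\eta)=0\}$. Its kernel consists of the pairs $(b\Lambda,-a\Lambda)$ with $\Lambda(U,V)$ bilinear.*

*(ii) The field $L$ has transcendence degree twelve, the $v_i$ are algebraically independent over $L$, and $P\subseteq L[v]$. All coefficients of $p$ and $q$ have degree at most one in $v$.*

*(iii) The map $\sigma$ extends to an endomorphism of $L[v]$ that sends $L$ injectively into itself.*

*Proof.* (i) Coprimality of $a(U)$ and $b(V)$ gives the kernel. The image has dimension $12-4=8$ and lies in the stated hyperplane, so it equals that hyperplane. Every complex form $B$ has a zero in $\mathbb P^1\times\mathbb P^1$, so every $B$ occurs. In particular, $\Delta$ and $\beta$ are nonzero elements of $P$.

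(ii) Since $B(U,\eta)=a(U)p(U,\eta)$, the coefficients
$$p_{i0}b_1^2-p_{i1}b_0b_1+p_{i2}b_0^2\qquad(i=0,1)$$
of $p(U,\eta)$ lie in $L$. Thus each $p_{i2}$ is affine in $v_1,\dots,v_4$ over $L$. So are the coefficients of $q=(B-ap)/b$.

It follows that $P\subseteq L[v]$ and $L(v)=\mathbb R(x)$. The relation $B(\xi,\eta)=0$ bounds the transcendence degree of $L$ by twelve. There are only $n-12$ hidden coordinates, so equality holds and these coordinates are algebraically independent over $L$.

(iii) Equations (1), (3), and (4) show that $\sigma s$ has coordinates in $L$. Write (4) as $B'=\varphi(B)B^{\mathsf T}$. The polynomial $\varphi$ is nonzero, homogeneous of some degree $\omega$, and unchanged by transposition. Hence $\varphi(B')=\varphi(B)^{\omega+1}$.

This makes $\varphi(B)$, and then $B$, algebraic over $\mathbb R(\sigma s)$. The formulas for $b'$ and $a'$ give the same conclusion for $a$ and $c$, and (1) gives it for $b$. Thus $\mathbb R[\sigma s]$ has dimension twelve, so $\sigma$ is injective on $\mathbb R[s]$ and extends to $L$.

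Extend further by $v_i\mapsto\sigma v_i$. The extension agrees with $\sigma$ on $P$, because each element of $P$ lies in $\mathbb R[s][v]$ after multiplication by a nonzero element of $\mathbb R[s]$. □

**Lemma 7 (One hidden feature forces all dimensions).** *The endomorphism $\sigma$ is injective. If $f\in L[v]\setminus L$ and $\tau\ge1$, then $f,\sigma^\tau f,\dots,\sigma^{(N-1)\tau}f$ are algebraically independent over $L$.*

*Proof.* The polynomial $z^N-z-1$ is irreducible over $\mathbb Q$ (Selmer, 1956). Let $\theta>1$ be its unique positive root. Every other root $z$ satisfies $|z|^N=|z+1|<|z|+1$, so $|z|<\theta$. An embedding of $\mathbb Q(\theta)$ in $\mathbb C$ that fixes $\theta^\tau$ must therefore fix $\theta$. Hence $\theta^\tau$ has degree $N$ for every $\tau\ge1$.

Give the monomial $v_1^{e_1}\cdots v_N^{e_N}$ the *height* $\sum_ie_i\theta^{i-1}$. Distinct monomials have distinct heights. For nonzero $f\in L[v]$, let $h(f)$ be the largest height of a monomial of $f$. Heights add under multiplication. Also,
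$$1\le h(v_i)\le\theta^{N-1}=1+1/\theta<2.$$

Reading coefficients in (3) gives
$$\sigma v_i=\begin{cases}
\mu\beta a_0^{11}v_{i+1}^{12}+u_i,&i=1,3,\\
\mu\beta a_0^{10}\left(a_0v_{i+1}^{12}+a_1v_i^{12}\right)+u_i,&i=2,4,
\end{cases}$$
where $u_i$ is a coefficient of $\mu\beta^7b(U)\ell(V)^2$. By Lemma 6(ii) and Section B.1, $u_i$ has degree at most six in $v$. All its monomials therefore have height below twelve.

Consequently $h(\sigma v_i)=12\theta^i$ for $i\le4$. The same equality is immediate for $5\le i<N$, and it holds for $i=N$ because $1+\theta=\theta^N$. Thus $\sigma$ multiplies the height of every monomial by $12\theta$. It is injective on coefficients, and terms of different heights cannot cancel at the top. For every nonzero $f$, we obtain $\sigma f\ne0$ and
$$h(\sigma f)=12\theta\,h(f).\tag{5}$$

If $f\notin L$, then $h(f)>0$. The heights $(12\theta)^{\tau t}h(f)$ for $0\le t<N$ are then linearly independent over $\mathbb Q$. Distinct monomials in the corresponding iterates have distinct heights, so no nontrivial $L$-linear combination of them vanishes. □

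## D REDUNDANT FEATURES CANNOT CLOSE THE PROGRAM

The bidegrees of Section 4.3 come from the substitutions
$$T_{\lambda,\nu}:(a,b,p,q,w)\mapsto(\lambda a,\nu b,p/\lambda,q/\nu,w),\qquad\lambda,\nu\ne0.$$
They fix $B$ and preserve $L$. Therefore $L\cap P$ contains the bihomogeneous components of each of its elements.

**Lemma 8 (Available bidegrees).** *If a nonzero $f\in L\cap P$ has bidegree $(i,j)$, then $i+j>0$ or $(i,j)=(0,0)$.*

*Proof.* The substitutions $(p,q,w)\mapsto(p+b\Lambda,q-a\Lambda,w+\tilde w)$ fix $s$, so they fix $f$. This is a polynomial identity and also holds over $\mathbb C$.

Fix a complex form $B$ defining a smooth curve $E_B\subset\mathbb P^1\times\mathbb P^1$. This curve is connected and has genus one. Put
$$W_B=\{(a,b):a\ne0,\ b\ne0,\ B(\xi,\eta)=0\}.$$
By Lemma 6(i), the restriction of $f$ to states with this $B$ descends to a function on $W_B$. That function is regular, because a linear map of constant rank has regular right inverses on its image locally in the Zariski topology. It is homogeneous of degree $(i,j)$ in $(\xi,\eta)$. It is therefore a section of $\mathcal O(i,j)|_{E_B}$, a line bundle of degree $2(i+j)$.

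If $i+j<0$, this bundle has no nonzero section.

Suppose $j=-i\ne0$. Take an elliptic curve with degree-two line bundles $M_1,M_2$ such that $M_1\otimes M_2^{-1}$ is not torsion. Their two pencils embed the curve in $\mathbb P^1\times\mathbb P^1$. Indeed, a length-two subscheme collapsed by both would be a divisor of both bundles, forcing $M_1\cong M_2$. The image is a smooth curve $E_B$ on which $\mathcal O(i,-i)$ is nontrivial of degree zero, and so has no nonzero section. The dimension of the space of sections is upper semicontinuous in this flat projective family (Hartshorne, 1977, Theorem III.12.8). The same vanishing therefore holds for a nonempty Zariski-open set of forms $B$.

In either case, $f$ vanishes on a nonempty Zariski-open set of complex states, contradicting $f\ne0$. □

**Lemma 9 (A hidden feature is unavoidable).** *Let $\tau\ge1$. Suppose smooth maps $\alpha,g$ satisfy $\alpha\circ F^\tau=g\circ\alpha$, and $a_0$ is a coordinate of $\alpha$. Then the Taylor series at zero of some coordinate of $\alpha$ has a homogeneous component outside $L$.*

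*Proof.* The forms $B',a',b'$ have bidegrees $(0,0),(2,-1),(1,0)$. Checking on generators gives $T_{\lambda,\nu}\sigma=\sigma T_{\lambda^2/\nu,\lambda}$ on $L$. Thus $\sigma$ sends elements of $L$ of bidegree $(i,j)$ to elements of bidegree $(2i+j,-i)$. In particular,
$$y_t=\sigma^{\tau t}a_0\ne0\quad\text{has bidegree }(\tau t+1,-\tau t).$$

Translate the abstract state so that $\alpha(0)=0$. Since $F(0)=0$, also $g(0)=0$. Let $\hat\alpha_1,\dots,\hat\alpha_d$ be the Taylor series of the coordinates. Iterating the update gives $y_t=H_t(\hat\alpha)$ for formal power series $H_t$.

Suppose every homogeneous component of every $\hat\alpha_i$ lies in $L$. By Lemma 8,
$$\hat\alpha_i=\alpha_i^{(0)}+\alpha_i^{(1)}+(\text{terms of weight at least two}),$$
where $\alpha_i^{(1)}$ has weight one and $\alpha_i^{(0)}$ lies in the integral domain $S$ of power series of bidegree $(0,0)$. Taking the weight-one part of $y_t=H_t(\hat\alpha)$ yields
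$$y_t=\sum_{i=1}^d(\partial_iH_t)(\alpha^{(0)})\,\alpha_i^{(1)}.\tag{6}$$

Hence $y_0,\dots,y_d$ lie in an $S$-module with $d$ generators and satisfy a nontrivial $S$-linear relation. This is impossible, because they are nonzero and have distinct bidegrees. □

## E THE LOWER BOUNDS

### E.1 Proof of Theorem 3(b)

*Proof.* Let $D_1,\dots,D_4$ be the vector fields with velocities $(0,0,b\Lambda,-a\Lambda,0)$, for $\Lambda=U_0V_0,U_0V_1,U_1V_0,U_1V_1$. Let $D_5,\dots,D_N$ be the partial derivatives in the coordinates of $w$.

All these fields annihilate $L$. The matrix $(D_iv_j)$ is triangular, with diagonal entries $b_0$ or $1$, so it is invertible over $L$. The field $D_i$ lowers ordinary polynomial degree by $\varepsilon_i$, where $\varepsilon_i=0$ for $i\le4$ and $\varepsilon_i=1$ otherwise.

Take a coordinate $f$ supplied by Lemma 9. Let $f_e$ be its Taylor component of least degree $e$ outside $L$. Lemma 7 and the Jacobian criterion give
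$$\det\left(D_i\sigma^{\tau t}f_e\right)_{1\le i\le N,\ 0\le t<N}\ne0.\tag{7}$$

Consider the smooth function $J=\det\left(D_i(f\circ F^{\tau t})\right)$. The Taylor components of $f$ below degree $e$ lie in $L$, as do their iterates, so they contribute nothing to its entries. Since $F$ is homogeneous, entry $(i,t)$ has no terms below degree $e(\deg F)^{\tau t}-\varepsilon_i$. Its component in that degree is $D_i\sigma^{\tau t}f_e$.

The Taylor component of $J$ in degree
$$e\sum_{t=0}^{N-1}(\deg F)^{\tau t}-\sum_{i=1}^N\varepsilon_i$$
is therefore (7). Thus $J$ is nonzero on a nonempty open subset of every neighborhood of zero.

Choose a point $x$ in such a subset where $ds$ has rank twelve. The vectors $D_i(x)$ are independent and lie in $\ker ds(x)$, which has dimension $N$. They form a basis of that kernel.

Now let $u\in\ker d\alpha(x)$. Then $u\in\ker ds(x)$, so $u$ is a combination of the $D_i(x)$. Each $f\circ F^{\tau t}$ is a coordinate of $g^t\circ\alpha$, so its derivative annihilates $u$. Since $J(x)\ne0$, we conclude that $u=0$. □

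### E.2 Proof of Theorem 3(c)

*Proof.* Let $\alpha_j=(s,f_j)$ and $g_i$ be the pieces. Let $Z$ be the union of the zero sets of those maps $\alpha_{j'}\circ F-g_i\circ\alpha_j$ that are not identically zero. This is a proper algebraic subset. Because $\sigma$ is injective, so is every $F^{-t}(Z)$. Almost every $x\in X$ therefore has a forward orbit avoiding $Z$.

Fix such an $x$, and let $j_t,i_t$ index the pieces used at time $t$. The equation
$$\alpha_{j_{t+1}}\circ F=g_{i_t}\circ\alpha_{j_t}$$
holds at $F^t(x)\notin Z$, so it is a polynomial identity.

Some index repeats, say $j_t=j_{t+\tau}$ with $\tau\ge1$. Composing the identities shows that $\alpha_{j_t}$ is the extractor of a polynomial completion for $F^\tau$. It has rank $n$ by part (b). Injectivity of $\sigma$ implies that $\alpha_{j_t}\circ F^t$ also has rank $n$. This map is a polynomial function of $\alpha_{j_0}$, so $\alpha_{j_0}$ has rank $n$.

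Finally, the finitely many pieces of rank $n$ attain that rank outside a common null set. □

### E.3 Proof of Corollary 4

*Proof.* Part (a) makes the empty selector admissible. Raising the rank from twelve to $n$ takes at least $n-12$ coordinates. On a cycle of length $\tau$, composing the updates gives a smooth completion for $F^\tau$ at every type, so the same bound applies.

If only $a_0$ is semantic, Lemma 9 and the proof that $J$ is not identically zero remain valid. Where $J\ne0$, the $N$ differentials $d(f\circ F^{\tau t})$ are independent on the span of the $D_i$. The nonzero differential $da_0$ vanishes on that span. The extractor therefore has rank at least $N+1$ and at least $N=n-12$ auxiliary coordinates. □

## F THE RANK-THREE CONSTRUCTION

*Proof of Theorem 5.* Put $n=d+9$ and regard (3) as a map on $\mathbb R^n$, with $k=0$.

**The domain.** Choose a real form $B_*$ with $\Delta\beta\ne0$ such that $E_{B_*}$ is smooth, has a real point, and admits no nonzero section of $\mathcal O(i,-i)$ for any $i\ne0$. To see that one exists, start with the nonempty open set of forms that change sign, all of which have real zeros. By the proof of Lemma 8, the remaining conditions exclude only countably many proper algebraic subsets.

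Let $X_*=\{x\in\mathbb R^n:B(x)=B_*\}$. Since $\Delta\ne0$, every complex point of this variety has $a\ne0$ and $b\ne0$. By Lemma 6(i), the complex variety is a locally trivial bundle with fiber $\mathbb C^N$ over the smooth irreducible threefold $W_{B_*}$. It has a real point, so $X_*$ is a smooth algebraic domain of dimension $N+3=d$.

**The transition.** By (4), $F^2$ maps $X_*$ into $\{B=\gamma B_*\}$ for a constant $\gamma\ne0$. Let $F_*$ be $F^2$ followed by division of $p$ and $q$ by $\gamma$. This is a polynomial self-map of $X_*$. The semantic map $s_*=(a,b)$ has rank three and is closed by (1), (3), and (4).

**Hidden dependence.** Let $P_*$ be the coordinate ring of $X_*$, and put $L_*=\mathbb R(a,b)\subseteq\operatorname{Frac}P_*$. Neither $a_0$ nor $b_0$ vanishes identically on $W_{B_*}$. The formulas in Lemma 6(ii) therefore give $P_*\subseteq L_*[v]$, and the $v_i$ are algebraically independent over $L_*$ by dimension. The same holds over the successors of $B_*$, which are nonzero multiples of $B_*$ or its transpose.

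Each application of $F$ induces a birational map between the corresponding threefolds, because $(a',b')$ recovers $(c,a)$ and then $b$. The leading coefficients in the proof of Lemma 7 become nonzero constants times powers of $a_0$. Equation (5) thus holds for each application, and rescaling $(p,q)$ preserves heights. Composition with $F_*$ therefore multiplies heights by $(12\theta)^2$. As in Lemma 7, the first $N$ iterates of any $f\in P_*\setminus L_*$ are algebraically independent over $L_*$.

**The obstruction.** The substitutions $T_{\lambda,\nu}$ preserve $X_*$, so $P_*$ is a bigraded domain. As in Lemma 8, an element of $L_*\cap P_*$ of bidegree $(i,j)$ is a section of $\mathcal O(i,j)|_{E_{B_*}}$. By the choice of $B_*$, it vanishes unless $i+j>0$ or $(i,j)=(0,0)$.

The functions $a_0\circ F_*^t$ are nonzero of bidegrees $(2t+1,-2t)$. If all coordinates of a polynomial completion lay in $L_*$, equation (6) would hold in $P_*$ with polynomials $H_t$ and give the same contradiction. Some coordinate therefore lies outside $L_*$. The field generated by the completion contains $L_*$ and all iterates of that coordinate, so its transcendence degree is $3+N=d$. □
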